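\documentclass[preprint,sort&compress,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}
\title{Finiteness and Weak Closed-loop Solvability of Indefinite Linear Quadratic Stochastic Optimal Control Problems with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a finite-horizon linear quadratic stochastic optimal control (LQSOC) problem with indefinite weights and constant system coefficients. The diffusion depends on the state and the control, and the state is seen through a noisy linear sensor. Firstly, under a rank condition that holds for every nonzero sensor and generic diffusion coefficients, we prove that the Riccati equation of the \emph{full information} problem determines the threshold between finite and infinite value, for every initial state and every level of sensor noise. Secondly, when the unobserved noise does not multiply the state, we show that the rank condition is necessary for this to hold for all weights. Thirdly, for homogeneous uniformly convex problems satisfying the rank condition, we prove a converse of the separation principle. If the unobserved noise can be cancelled by state feedback, for example if it multiplies only the control, then the problem is weak closed-loop solvable if and only if knowing that noise has no value. Finally, examples show that open-loop solvability does not imply weak closed-loop solvability, that affine controllers can miss the threshold, and that the sensor noise matters at the threshold itself.
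\end{abstract}
\begin{keyword}
Indefinite linear quadratic control; Partial observation; Multiplicative noise; Weak closed-loop solvability; Riccati equation; Separation principle.
\end{keyword}
\end{frontmatter}

\section{Introduction}
The LQSOC problem goes back to Wonham \cite{WonhamRiccati}. Chen et al. \cite{ChenLiZhou} observed that it can be well posed with indefinite weights when the control enters the diffusion. For full information, Sun et al. \cite{SunLiYong} showed that uniform convexity of the cost is equivalent to strongly regular solvability of a Riccati equation, and Wang et al. \cite{WangSunYong} introduced weak closed-loop solvability. Li et al. \cite{LWXZ} considered a controller who sees one of two driving Brownian motions. They treat that problem by two Riccati equations and state that its open-loop and weak closed-loop solvabilities are equivalent. They leave open the case in which the controller receives a noisy observation of the state.

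With additive noise and standard weights, noisy observations are covered by the separation principle \cite{WonhamSep,GeorgiouLindquist,SunXiong}. With multiplicative noise, the control also changes the quality of the state estimate. This is the dual effect \cite{Feldbaum}, whose relation to certainty equivalence in discrete time was studied by Bar-Shalom and Tse \cite{BarShalomTse}; see \cite{Sattar} for bilinear observations. Gravell et al. \cite{Gravell} optimize over linear compensators. The work closest to ours is Sun et al. \cite{SWXX}, who obtain near optimal controls in the weak formulation for control-dependent noise and standard weights. To our knowledge, no exact finiteness criterion is available for indefinite weights in this setting.

This leads to two questions. \textit{When is an indefinite LQSOC problem with noisy observation and multiplicative noise finite? When does it have an optimal control that is an affine feedback of the filter?}

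Let $W_0,W_1,\dots,W_d$ be one-dimensional standard Brownian motions and let $N$ be a multidimensional one, all independent, on a complete probability space $(\Omega,\mathcal F,\PP)$. Let $\F$ be their augmented filtration and $\G=\{\mathcal G_t\}$ that of $W_0$. On $[0,T]$, consider
\begin{equation}\label{system}
\begin{cases}
dx=(Ax+Bu+b)\,dt+\displaystyle\sum_{j=0}^d(C_jx+D_ju+\sigma_j)\,dW_j, & x(0)=x_0,\\
dy=Hx\,dt+\kappa\,dN, & y(0)=0,
\end{cases}
\end{equation}
with state $x\in\R^n$ and control $u\in\R^m$. The controller sees $y$ and $W_0$, and we call $W=(W_1,\dots,W_d)^\top$ the \emph{hidden noise}. The case $H=0$, $d=1$ corresponds to \cite{LWXZ}. The case $C_0=D_0=0$, $\sigma_0=0$ is the usual partial observation model. The cost functional is
\begin{equation}\label{cost}
\begin{split}
J(x_0;u)\triangleq\ &\E\int_0^T\big[\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle+2\langle q,x\rangle+2\langle\rho,u\rangle\big]dt\\
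&+\E\big[\langle Gx(T),x(T)\rangle+2\langle g,x(T)\rangle\big].
\end{split}
\end{equation}
Let $\U_\F$ and $\U_\G$ be the spaces of $\F$- and $\G$-progressively measurable controls with $\|u\|^2\triangleq\E\int_0^T|u|^2dt<\infty$. A control $u\in\U_\F$ is \emph{admissible}, written $u\in\U_{ad}(x_0)$, if $u(t)=\phi(t,y,W_0)$ almost everywhere for a nonanticipative Borel functional $\phi$, where $y$ is the output produced by $u$. Thus $\U_\G\subset\U_{ad}(x_0)\subset\U_\F$.

\medskip\noindent\textbf{Problem (P)} Given $x_0\in\R^n$, minimize $J(x_0;u)$ over $\U_{ad}(x_0)$. The infimum is denoted by $V(x_0)$.\medskip

When $b,\sigma_j,q,\rho,g$ vanish, we write Problem (P)$^0$, $J^0$, $V^0$ and $\U^0_{ad}$. The infima of $J^0(x_0;\cdot)$ over $\U_\F$ and $\U_\G$ are denoted by $V^0_\F(x_0)$ and $V^0_\G(x_0)$.

The admissible set is not a linear space, and no finite-dimensional filter is available in general, so the methods of \cite{SunLiYong,LWXZ} do not apply. We use scaling instead: a large control makes the sensor noise negligible, and a comparatively small probing signal then reveals what is needed about the state. For constant system coefficients, our contributions are as follows.
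\begin{itemize}
\item Under a rank condition (Assumption \ref{A2}), Problem (P) is finite at every initial state if the full information cost is uniformly convex, and its value is $-\infty$ at every initial state if that cost is not convex (Theorem \ref{T1}). For generic diffusion coefficients, a single scalar sensor therefore gives the full information threshold, however noisy it is.
\item If $C_1=\dots=C_d=0$, the rank condition is necessary for this criterion to hold for all weights. If moreover $m=1$ or $d=1$, we find the threshold of Problem (P)$^0$ without any rank condition (Theorem \ref{T2}).
\item Under the rank condition and uniform convexity, weak closed-loop solvability of Problem (P)$^0$ is characterized when state feedback can cancel the hidden noise. For controllable $(A,B)$, it holds for all standard weights only if there is no hidden multiplicative noise (Theorem \ref{T3}).
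\end{itemize}
Several ingredients are classical. Probing is due to Feldbaum \cite{Feldbaum}. Differentiation of noise-free outputs appears in \cite{BrysonJohansen}, and the small noise limit of linear filters in \cite{KwakernaakSivan}. The quadratic variation of an output is used as a further observation in \cite{TakeuchiAkashi,CKX}.

Section \ref{S2} contains preliminaries. Sections \ref{S3} and \ref{S4} treat finiteness and weak closed-loop solvability. Section \ref{S5} gives examples, and Section \ref{S6} lists what remains open.

\section{Preliminaries}\label{S2}
We write $M^\dagger$ for the Moore--Penrose inverse of $M$ and $e_1,\dots,e_m$ for the standard basis of $\R^m$. The letter $c$ denotes a positive constant that may change from line to line.

\begin{assum}\label{A1}
The matrices $A,B,C_j,D_j,H,G$ are constant, and $\kappa>0$. The weights $Q,S,R$ are bounded, measurable and deterministic, and $Q,R,G$ are symmetric. The processes $b,\sigma_j,q,\rho$ are $\F$-progressively measurable and square-integrable, and $g\in L^2(\mathcal F_T)$.
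\end{assum}

By the usual estimates for linear equations, $J^0$ is a bounded quadratic form on $\R^n\times\U_\F$, and
\begin{equation}\label{JJ0}
|J(x_0;u)-J^0(x_0;u)|\le c\,(1+|x_0|+\|u\|).
\end{equation}
Define the \emph{full information convexity constant}
\[
\gamma_\F\triangleq\inf\big\{J^0(0;u):u\in\U_\F,\ \|u\|=1\big\}.
\]
We say that the cost is uniformly convex if $\gamma_\F>0$. This holds under the \emph{standard conditions} $G\ge0$, $R\ge\delta I$ for some $\delta>0$, and $Q-S^\top R^{-1}S\ge0$.

Let $\hat x(t)$ be the conditional mean of $x(t)$ given $(y,W_0)$ on $[0,t]$. A bar denotes conditional expectation given $\mathcal G_t$. Conditioning the homogeneous system on $W_0$ gives
\begin{equation}\label{bar}
d\bar x=(A\bar x+B\bar u)\,dt+(C_0\bar x+D_0\bar u)\,dW_0,\qquad \bar x(0)=x_0.
\end{equation}

\begin{defn}
(i) Problem (P) is finite at $x_0$ if $V(x_0)>-\infty$. It is open-loop solvable at $x_0$ if the infimum is attained.

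(ii) Problem (P) is weak closed-loop solvable if there are a deterministic function $\varTheta$, square-integrable on $[0,T']$ for all $T'<T$, and a nonanticipative Borel functional $\varLambda$ such that, for every $x_0$, some optimal control satisfies
\[
u(t)=\varTheta(t)\hat x(t)+\varLambda(t,y,W_0).
\]
It is closed-loop solvable if $\varTheta$ can be taken square-integrable on $[0,T]$.
\end{defn}

The full information Riccati equation is
\begin{equation}\label{Ric}
\dot P+A^\top P+PA+\sum_{j=0}^dC_j^\top PC_j+Q-\mathcal S^\top\mathcal R^{-1}\mathcal S=0,\qquad P(T)=G,
\end{equation}
where $\mathcal R=R+\sum_{j=0}^dD_j^\top PD_j$ and $\mathcal S=B^\top P+\sum_{j=0}^dD_j^\top PC_j+S$. A solution is \emph{strongly regular} if $\mathcal R\ge\delta I$ a.e. for some $\delta>0$. In that case, with $\varTheta^\F=-\mathcal R^{-1}\mathcal S$, It\^o's formula gives
\begin{equation}\label{square}
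J^0(x_0;u)=\langle P(0)x_0,x_0\rangle+\E\int_0^T\big\langle\mathcal R(u-\varTheta^\F x),u-\varTheta^\F x\big\rangle dt,\qquad u\in\U_\F.
\end{equation}
The next lemma is \cite[Theorem 4.5]{SunLiYong}. We include a proof because there are several Brownian motions here.

\begin{lemma}\label{LRic}
Under Assumption \ref{A1}, $\gamma_\F>0$ if and only if (\ref{Ric}) has a strongly regular solution.
\end{lemma}
\begin{proof}
Sufficiency follows from (\ref{square}), since $u\mapsto u-\varTheta^\F x$ has a bounded inverse when $x_0=0$.

Let $\gamma_\F>0$, and let $\mathcal I$ be the set of $\epsilon\ge0$ for which (\ref{Ric}), with $R+\epsilon I$ in place of $R$, has a strongly regular solution $P_\epsilon$. By continuous dependence for ordinary differential equations, $\mathcal I$ is open in $[0,\infty)$ and contains all large $\epsilon$. For $\epsilon\in\mathcal I$, $\langle P_\epsilon(t)\xi,\xi\rangle$ is the perturbed value from $(t,\xi)$. It is at most the cost of $u=0$, and uniform convexity bounds it below by $-c|\xi|^2$, uniformly in $\epsilon$ and $t$. Taking $x_0=0$ and $u=\varTheta^\F_\epsilon x+v\mathbf 1_{[t,t+h]}$ in (\ref{square}) and letting $h\downarrow0$ gives $\mathcal R_\epsilon\ge\gamma_\F I$ a.e. Hence the $P_\epsilon$ are uniformly bounded and uniformly Lipschitz, and $\mathcal I$ is closed by the Arzel\`a--Ascoli theorem. Thus $0\in\mathcal I$.
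\end{proof}

In particular, $\gamma_\F$ is the supremum of those $\gamma$ for which (\ref{Ric}), with $R-\gamma I$ in place of $R$, has a strongly regular solution. We also need a standard consequence of Girsanov's theorem; see \cite[Chapter 7]{LS}.

\begin{lemma}\label{Llaw}
Let Assumption \ref{A1} hold and $u=\phi(\cdot,y,W_0)\in\U^0_{ad}(x_0)$. Let $\mu$ and $\mu_0$ be the laws of $(y,W_0,W)$ and $(\kappa N,W_0,W)$. Then $\mu\ll\mu_0$, with density
\begin{equation}\label{density}
\mathbf 1_{\{\int_0^T|\phi|^2dt<\infty\}}\exp\Big(\kappa^{-2}\int_0^T\langle Hx,dy\rangle-\tfrac12\kappa^{-2}\int_0^T|Hx|^2dt\Big),
\end{equation}
where $x$ solves the state equation on the canonical space with control $\phi$. Moreover, $\sup_\Gamma|\mu(\Gamma)-\mu_0(\Gamma)|\le\|Hx\|/(2\kappa)$. The same holds if $(W_0,W,N)$ is replaced by another standard $\F$-Brownian motion. In particular, $\mu$ is determined by $\phi$ and $x_0$.
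\end{lemma}
\begin{proof}
Stop when $\int_0^t(|u|^2+|x|^2)ds$ reaches $k$, and remove the stopped drift from $y$ by Girsanov's theorem. Up to the stopping time, $(y,W_0,W)$ then has law $\mu_0$, and $x$ is the strong solution with control $\phi$. The relative entropy of $\PP$ with respect to the new measure is at most $\|Hx\|^2/(2\kappa^2)$. Almost surely, no stopping occurs for large $k$. Letting $k\to\infty$ gives (\ref{density}), and Pinsker's inequality gives the bound.
\end{proof}

We now state the rank condition. Let $\mathcal O$ be the smallest space of row vectors that contains the rows of $H$ and has the following properties for all $\ell,\ell'\in\mathcal O$ and $v\in\R^m$:
\begin{itemize}
\item[(O1)] $\ell C_0\in\mathcal O$;
\item[(O2)] $\sum_{j=1}^d\big[(\ell D_jv)\,\ell'C_j+(\ell'D_jv)\,\ell C_j\big]\in\mathcal O$;
\item[(O3)] $\ell A\in\mathcal O$ whenever $\ell C_1=\dots=\ell C_d=0$.
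\end{itemize}
It is computed in at most $n$ rounds of linear algebra. Let $L$ be a matrix whose row space is $\mathcal O$, and put
\[
\Sigma(x,v)\triangleq(C_1x+D_1v,\dots,C_dx+D_dv)\in\R^{n\times d},\qquad r\triangleq\max_{x,v}\rank\Sigma(x,v).
\]

\begin{assum}\label{A2}
Either $\rank L=n$, or $\rank L\Sigma(0,v)=r$ for some $v\in\R^m$.
\end{assum}

\begin{lemma}\label{Lcases}
Assumption \ref{A2} holds in each of the following cases.

(i) $H$ is injective.

(ii) $d=1$ and $HD_1\ne0$.

(iii) $C_1=\dots=C_d=0$ and $(H,A)$ is observable.

(iv) $H\ne0$ and $(C_j,D_j)_{j=1}^d$ lies outside a proper algebraic set that depends only on $H$.
\end{lemma}
\begin{proof}
Cases (i)--(iii) follow from the definitions. For (iv), fix a nonzero row $h$ of $H$ and $v\ne0$. By (O2), $\mathcal O$ is invariant under right multiplication by
\[
M=\sum_{j=1}^d\big[(hD_jv)C_j+D_jv\,hC_j\big].
\]
So $\rank L=n$ if $(h,M)$ is observable. The observability determinant is a polynomial in $(C_j,D_j)$. To see that it is not identically zero, take $hD_1v=1$ and $C_j=0$ for $j\ge2$. Then $M=(I+D_1vh)C_1$ and $\det(I+D_1vh)=2$, so $M$ can be any matrix.
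\end{proof}

\section{Finiteness}\label{S3}
\subsection{The full information criterion}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $\gamma_\F<0$, then $V(x_0)=-\infty$ for every $x_0$.

(ii) If $\gamma_\F>0$, then $V$ is finite everywhere, and $V(x_0)=\langle P(0)x_0,x_0\rangle+o(|x_0|^2)$ as $|x_0|\to\infty$.

(iii) For any value of $\gamma_\F$, the function $V^0$ has a lower bound $-c(1+|x_0|^2)$ if and only if $V^0_\F$ is finite everywhere.

Consequently, for each $x_0$, Riccati equation (\ref{Ric}) has a strongly regular solution if and only if $J(x_0;u)-\delta\|u\|^2$ is bounded below on $\U_{ad}(x_0)$ for some $\delta>0$.
\end{theorem}

The proof rests on two lemmas and a proposition. A \emph{probing family} consists of disjoint Borel sets $E_v\subset[0,T]$, $v\in\{0,e_1,\dots,e_m\}$, each of which has positive measure in every subinterval. Their union $E$ can have arbitrarily small measure. Indeed, enumerate the pairs formed by a rational interval and a label $v$. For each pair in turn, add to $E_v$ a small closed nowhere dense set of positive measure that lies in the interval and avoids the earlier sets.

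\begin{lemma}\label{Lprobe}
Let $u$ be a bounded deterministic control with $u=v$ on $E_v$ for each $v$ in a probing family, and let $x$ be the state of the homogeneous system. Then $Lx$ is adapted to the completed filtration generated by $(\int_0^\cdot Hx\,ds,W_0)$.
\end{lemma}
\begin{proof}
Let $\mathcal O'$ be the space of rows $\ell$ for which $\ell x$ is adapted to this filtration. It contains the rows of $H$, because $x$ is continuous. It suffices to check (O1)--(O3) for $\mathcal O'$.

If $f$ is a continuous process and $\int_0^\cdot\mathbf 1_{E_v}f\,ds$ is adapted, then $f$ is adapted. This is because $f(t)$ is the limit of the averages of $f$ over $E_v\cap[t-h,t]$.

Let $\ell,\ell'\in\mathcal O'$. Quadratic covariations of adapted semimartingales are adapted, and
\[
\mathbf 1_{E_0}\,d[\ell x,W_0]=\mathbf 1_{E_0}\,\ell C_0x\,dt,\qquad
\mathbf 1_{E_v}\,d[\ell x,\ell'x]=\mathbf 1_{E_v}\sum_{j=0}^d\ell(C_jx+D_jv)\,\ell'(C_jx+D_jv)\,dt.
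\]
The first identity gives (O1). The second shows that the sum on its right is adapted for each $v$. Its term $j=0$ is adapted by (O1). Subtracting the sum for $v=0$ from the sum for $v=e_i$ gives (O2) for $v=e_i$, and hence for all $v$. Finally, if $\ell C_j=0$ for $j\ge1$, then
\[
\mathbf 1_{E_0}\,\ell Ax\,dt=\mathbf 1_{E_0}\,d(\ell x)-\mathbf 1_{E_0}\,\ell C_0x\,dW_0 .
\]
Both integrals on the right are adapted, which gives (O3).
\end{proof}

\begin{lemma}\label{Ldecide}
Let $Z_i\to Z$ in probability in a Polish space. Let $\beta$ take values in a finite set $F$ and be almost surely a Borel function of $Z$. Then there are Borel maps $f_i$ into $F$ with $\PP(f_i(Z_i)\ne\beta)\to0$.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, inner regularity provides disjoint compact sets $K_v$, $v\in F$, with $\PP(Z\in K_\beta)\ge1-\epsilon$. Let $f(z)$ be the label of a nearest one. Then $f=v$ in a neighbourhood of $K_v$, so $\limsup_i\PP(f(Z_i)\ne\beta)\le\epsilon$. A diagonal choice finishes the proof.
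\end{proof}

\begin{proposition}\label{Pscale}
Let Assumptions \ref{A1} and \ref{A2} hold. If $\lambda_i\to\infty$ and $\xi_i/\lambda_i\to\xi$ in $\R^n$, then
\[
\limsup_{i\to\infty}\lambda_i^{-2}V(\xi_i)\le V^0_\F(\xi).
\]
\end{proposition}
\begin{proof}
Bounded step processes are dense in $\U_\F$. Fix such a process $u$ with $|u|\le M$, and fix $\eta\in(0,1)$. It suffices to construct $u_i\in\U_{ad}(\xi_i)$ with
\begin{equation}\label{goal}
\limsup_{i\to\infty}\lambda_i^{-2}J(\xi_i;u_i)\le J^0(\xi;u)+c\sqrt\eta,
\end{equation}
where $c$ does not depend on $\eta$. In Steps 1 and 2, all states are those of the homogeneous system started at $\xi$.

\textbf{Step 1. A state feedback with finitely many values.}
If $\rank L=n$, let $\mathcal D=\R^n\times\R^m$ and $\Gamma=L^\dagger$. Otherwise, let $\mathcal D$ be the open set on which $\rank L\Sigma=r$, and let $\Gamma=\Sigma(L\Sigma)^\dagger$. In the second case, $L\Sigma$ has constant rank on $\mathcal D$ and the same kernel as $\Sigma$. In both cases, therefore, $\Gamma$ is smooth on $\mathcal D$ and
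\begin{equation}\label{recover}
\Sigma=\Gamma L\Sigma\quad\text{on }\mathcal D.
\end{equation}
For each $x$, the set $\{v:(x,v)\in\mathcal D\}$ is dense. Indeed, its complement is algebraic, and in the second case the set contains large multiples of the vector in Assumption \ref{A2}. Let $\varrho_v(x)\in[0,\infty]$ be the distance from $x$ to $\{x':(x',v)\notin\mathcal D\}$.

Choose $M'$ such that $\PP(\sup_t|x(t)|>M')\le\eta/2$ for all controls bounded by $M+1$. By compactness, there are $\delta>0$ and a finite set $F\subset\{|v|\le M+1\}$ such that, for every $|x|\le M'$, the set
\[
F(x)\triangleq\{v\in F:\varrho_v(x)\ge2\delta\}
\]
comes within $\eta$ of every point of $\{|v|\le M\}$. Put $F(x)=F$ for $|x|>M'$.

Choose a partition $\{t_k\}$ of $[0,T]$ that refines the partition of $u$. For controls bounded by $M+1$, the sum $\sum_k\E\sup_{t\in[t_k,t_{k+1}]}|x(t)-x(t_k)|^4$ is at most a constant times the mesh. So the partition can be chosen such that, for all these controls, the event
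\[
\Omega_1\triangleq\big\{|x(t)|\le M'\text{ and }|x(t)-x(t_k)|\le\delta\text{ for all }k\text{ and }t\in[t_k,t_{k+1}]\big\}
\]
has probability at least $1-\eta$.

Consider the controls that equal an $\mathcal F_{t_k}$-measurable $\alpha_k\in F(x(t_k))$ on each $[t_k,t_{k+1})$. One of them stays within $\eta$ of $u$. Minimizing $J^0(\xi;\cdot)$ over this class is a Markov decision problem with finitely many stages and actions, and its value functions are Borel with quadratic growth. Backward induction gives a minimizer $u^\psi$ of the form $\alpha_k=\psi_k(x(t_k))$ with $\psi_k$ Borel. Thus
\begin{equation}\label{markov}
J^0(\xi;u^\psi)\le J^0(\xi;u)+c\eta.
\end{equation}
From now on, $x$, $\alpha_k$ and $\Omega_1$ refer to $u^\psi$. On $\Omega_1$, we have $x(t)\in\mathcal K_{\alpha_k}$ for $t\in[t_k,t_{k+1}]$, where $\mathcal K_v$ is the compact set $\{|x|\le M',\ \varrho_v(x)\ge\delta\}$.

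\textbf{Step 2. The decisions can be read from $Lx$ and $W_0$.}
Identify a word $a=(a_0,\dots,a_{k-1})\in F^k$ with a deterministic step control on $[0,t_k]$, and let $x^a$ be its state. For $v\in F$, choose a smooth compactly supported function $\Gamma_v$ that equals $\Gamma(\cdot,v)$ on $\mathcal K_v$. Define $\zeta^a$ by $\zeta^a(0)=\xi$ and
\[
d\zeta^a=\big(I-\Gamma_{a(t)}(\zeta^a)L\big)\big[(A\zeta^a+Ba)\,dt+(C_0\zeta^a+D_0a)\,dW_0\big]+\Gamma_{a(t)}(\zeta^a)\,d(Lx^a).
\]
This equation has globally Lipschitz coefficients and is driven by the continuous semimartingale $(t,W_0,Lx^a)$. Its solution is unique and is a limit in probability of Euler approximations \cite[Chapter V]{Protter}. Hence
\[
\beta^a\triangleq\psi_k(\zeta^a(t_k))
\]
is almost surely a Borel function of the path of $(Lx^a,W_0)$ on $[0,t_k]$.

By (\ref{recover}), $x^a$ satisfies the equation for $\zeta^a$ until the first time that $x^a(t)\notin\mathcal K_{a(t)}$. The two processes therefore agree up to that time. Also, $x=x^a$ on $[0,t_k]$ on the event $\{(\alpha_0,\dots,\alpha_{k-1})=a\}$. It follows that
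\begin{equation}\label{agree}
\alpha_k=\beta^a\quad\text{a.s. on }\Omega_1\cap\{(\alpha_0,\dots,\alpha_{k-1})=a\}.
\end{equation}

\textbf{Step 3. The decisions can be read from $y$ and $W_0$.}
Given a probing family, let $\tilde a$ equal $v$ on $E_v$ and equal $a$ elsewhere. As $|E|\to0$, we have $x^{\tilde a}\to x^a$ uniformly in probability. There are finitely many words. By Lemma \ref{Ldecide}, we can thus fix a family with $|E|\le\eta$, and $F$-valued functions $\tilde\beta^a$ of $(Lx^{\tilde a},W_0)|_{[0,t_k]}$, such that
\[
\sum_a\PP(\tilde\beta^a\ne\beta^a)\le\eta.
\]
By Lemma \ref{Lprobe}, $\tilde\beta^a$ is almost surely a Borel function of $(\int_0^\cdot Hx^{\tilde a}ds,W_0)|_{[0,t_k]}$.

Let $y_i^a$ be the output of the full system (\ref{system}) with initial state $\xi_i$ and control $\lambda_i\tilde a$. By linearity, $y_i^a/\lambda_i\to\int_0^\cdot Hx^{\tilde a}ds$ uniformly in probability. A second use of Lemma \ref{Ldecide} gives $F$-valued Borel functions $f_i^a$ of paths on $[0,t_k]$ such that, for large $i$,
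\begin{equation}\label{errors}
\sum_a\PP\big(f_i^a(y_i^a,W_0)\ne\beta^a\big)\le2\eta.
\end{equation}

Define $u_i$ recursively. Put $\alpha^i_0=\psi_0(\xi)$. If the decisions so far form the word $a\in F^k$, put $\alpha_k^i=f_i^a(y,W_0)$, where $y$ is the output observed on $[0,t_k]$. Let $u_i=\lambda_i\alpha_k^i$ on $[t_k,t_{k+1})\setminus E$, and let $u_i=\lambda_iv$ on $E_v$. This control is bounded and admissible.

On the event that the first $k$ decisions form the word $a$, we have $y=y_i^a$ on $[0,t_k]$. By (\ref{agree}), (\ref{errors}) and induction on $k$, we get $\alpha_k^i=\alpha_k$ for all $k$ outside an event of probability $3\eta$. Therefore
\[
\|u_i/\lambda_i-u^\psi\|^2\le(2M+2)^2(3T+1)\,\eta .
\]
By (\ref{JJ0}), $\lambda_i^{-2}J(\xi_i;u_i)=J^0(\xi_i/\lambda_i;u_i/\lambda_i)+o(1)$. Together with (\ref{markov}), this proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
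(i) Here $V_\F^0(0)=-\infty$. Proposition \ref{Pscale} with $\xi_i=x_0$ and $\xi=0$ gives $\lambda_i^{-2}V(x_0)\to-\infty$, so $V(x_0)=-\infty$.

(ii) By Lemma \ref{LRic} and (\ref{square}), the full information minimizer $u^\F$ satisfies $\|u^\F\|\le c|x_0|$ and
\begin{equation}\label{gap}
J^0(x_0;u)=\langle P(0)x_0,x_0\rangle+J^0(0;u-u^\F)\ge\langle P(0)x_0,x_0\rangle+\gamma_\F\|u-u^\F\|^2 .
\end{equation}
With (\ref{JJ0}), this gives $V(x_0)\ge\langle P(0)x_0,x_0\rangle-c(1+|x_0|)$. For the upper bound, take any sequence $|\xi_i|\to\infty$, pass to a subsequence along which $\xi_i/|\xi_i|$ converges, and apply Proposition \ref{Pscale} with $\lambda_i=|\xi_i|$.

(iii) If $V^0\ge-c(1+|\cdot|^2)$, Proposition \ref{Pscale} gives $V_\F^0(\xi)\ge-c|\xi|^2$. Conversely, write $J^0(x_0;u)=J^0(x_0;0)+2\varphi(x_0,u)+J^0(0;u)$ with $\varphi$ bilinear. If $V_\F^0$ is finite at each vector of a basis, then $J^0(0;u)\ge0$ and $\varphi(x_0,u)^2\le c|x_0|^2J^0(0;u)$. Hence $V^0\ge V_\F^0\ge-c|\cdot|^2$.

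The last assertion follows from (i), (ii) and Lemma \ref{LRic}, since replacing $R$ by $R-\delta I$ replaces $\gamma_\F$ by $\gamma_\F-\delta$.
\end{proof}

\begin{remark}
The sensor noise entered the proof only through the convergence of $y_i^a/\lambda_i$. Theorem \ref{T1} thus remains true if $\kappa N$ is replaced by any fixed continuous $\F$-adapted process, including one correlated with $W$.
\end{remark}

\subsection{Hidden noise that does not multiply the state}
Suppose that $C_1=\dots=C_d=0$, and write $\Sigma(v)=\Sigma(0,v)$. Then $\mathcal O$ is the smallest space that contains the rows of $H$ and is invariant under $A$ and $C_0$. Let $P^1$ solve
\begin{equation}\label{P1}
\dot P^1+A^\top P^1+P^1A+C_0^\top P^1C_0+Q=0,\qquad P^1(T)=G.
\end{equation}
If $m=1$ or $d=1$, an orthogonal change of $W$ gives a number $k\in\{0,\dots,d\}$ such that $LD_j=0$ for $j>k$, and $LD_1v,\dots,LD_kv$ are linearly independent for some $v$.

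\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold and $C_1=\dots=C_d=0$.

(i) If Assumption \ref{A2} fails, there are weights $Q,S,R,G$ and $\epsilon>0$ such that $\gamma_\F<0$, while $J^0(x_0;u)\ge\epsilon\|u\|^2$ for all $x_0$ and all $u\in\U^0_{ad}(x_0)$.

(ii) Let $m=1$ or $d=1$, and let $k$ be as above. For each $x_0$, the functional $J^0(x_0;u)-\delta\|u\|^2$ is bounded below on $\U^0_{ad}(x_0)$ for some $\delta>0$ if and only if
\begin{equation}\label{P2}
\dot P^2+A^\top P^2+P^2A+C_0^\top P^2C_0+Q-\mathcal S_2^\top\mathcal R_2^{-1}\mathcal S_2=0,\qquad P^2(T)=G,
\end{equation}
has a solution with $\mathcal R_2$ uniformly positive definite, where
\[
\mathcal R_2=R+\sum_{j=0}^kD_j^\top P^2D_j+\sum_{j=k+1}^dD_j^\top P^1D_j,\qquad \mathcal S_2=B^\top P^2+D_0^\top P^2C_0+S .
\]
\end{theorem}

Equations (\ref{P1}) and (\ref{P2}) have the form of the pair in \cite{LWXZ}, with $W_0,\dots,W_k$ counted as observed.

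\begin{proof}
Let $\Pi(v)$ be a Borel family of orthogonal projections of $\R^d$ with $L\Sigma(v)\Pi(v)=0$, and put $\Xi(v)=\Sigma(v)\Pi(v)$. For $u\in\U_\F$, write the homogeneous state as $x=x'+z$, where
\[
dz=Az\,dt+C_0z\,dW_0+\Xi(u)\,dW,\qquad z(0)=0.
\]
The space $\ker L$ is invariant under $A$ and $C_0$ and contains the range of $\Xi$. Hence $Lz=0$, and so $Hz=0$.

Let $u$ be admissible and $\check W=\int_0^\cdot(I-2\Pi(u))\,dW$. By L\'evy's theorem, $(W_0,\check W,N)$ is a standard $\F$-Brownian motion. Replacing $W$ by $\check W$ leaves $x'$, $y$ and $u$ unchanged and turns $z$ into $-z$. By Lemma \ref{Llaw}, $(x',z,u)$ and $(x',-z,u)$ have the same law. The cross terms in the cost therefore vanish, and It\^o's formula for $\langle P^1z,z\rangle$ gives
\begin{equation}\label{split}
J^0(x_0;u)=J'(x_0;u)+\E\int_0^T\operatorname{tr}\big[\Xi(u)^\top P^1\,\Xi(u)\big]dt,
\end{equation}
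where $J'$ is the homogeneous cost with $x'$ in place of $x$.

(ii) Let $\Pi$ be the projection onto the last $d-k$ coordinates. Then $x'$ is the state of the system in which $D_{k+1},\dots,D_d$ are replaced by zero. This system has the same output and the same space $\mathcal O$, and it satisfies Assumption \ref{A2}. By (\ref{split}), Problem (P)$^0$ is the problem for this system with $R$ replaced by $R+\sum_{j>k}D_j^\top P^1D_j$. Its Riccati equation is (\ref{P2}), so Theorem \ref{T1} applies.

(i) Let $\Pi(v)$ project onto $\ker L\Sigma(v)$. Choose a unit vector $v_0$ at which $\Sigma$ and $L\Sigma$ both have maximal rank. Then $\Xi$ is continuous near $v_0$, and $\Xi(v_0)\ne0$ because Assumption \ref{A2} fails. Choose $K\in\R^{m\times n}$ with $K\Xi(v_0)\ne0$, and fix $t_1\in(0,T)$.

Let $G=0$ and $Q=K^\top K\mathbf 1_{[t_1,T]}$. Then $P^1\ge0$, and $\langle P^1(t_1)w,w\rangle>0$ whenever $Kw\ne0$. So the function $\operatorname{tr}[\Xi(v)^\top P^1(t)\Xi(v)]$ is nonnegative, homogeneous of degree two in $v$, and bounded away from zero near $(t_1,v_0)$. Hence there are $t_0\in(0,t_1)$ and small $\alpha,\delta>0$ such that
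\[
\operatorname{tr}\big[\Xi(v)^\top P^1(t)\Xi(v)\big]\ge\chi(v)\triangleq\alpha\big[\langle v,v_0\rangle^2-(1-\delta)|v|^2\big],\qquad t\in[t_0,t_1],\ v\in\R^m .
\]
Consider the cost
\[
J^0(x_0;u)=\E\int_{t_1}^T|u-Kx|^2dt-\E\int_{t_0}^{t_1}\chi(u)\,dt .
\]
By (\ref{split}), it is nonnegative for all admissible controls. Now take the control in $\U_\F$ that equals $0$ before $t_0$, $v_0$ on $[t_0,t_1)$, and $Kx$ afterwards. Its cost is $-\alpha\delta(t_1-t_0)<0$. Adding $\epsilon I$ to $R$, with $\epsilon$ small, proves (i).
\end{proof}

\begin{remark}
For state-dependent hidden noise, exact observability in the sense of \cite{ZhangChen} cannot replace Assumption \ref{A2}. Consider $dx_1=x_2\,dW_1$, $dx_2=u\,dW_1$ and $H=(1,0)$. The rows $H$ and $HC_1$ span the whole space. From the zero initial state, replacing $W_1$ by $-W_1$ preserves $x_1$ and reverses $x_2$. By Lemma \ref{Llaw}, $\E\int_0^Tux_2\,dt=0$ for every admissible $u$. So the cost $\E\int_0^T(u^2-\theta ux_2)dt$ equals $\|u\|^2$ on $\U^0_{ad}(0)$. For large $\theta$, it is negative at $u=1+x_2$.
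\end{remark}

\section{Weak closed-loop solvabilities}\label{S4}
This section treats Problem (P)$^0$ with $\gamma_\F>0$. For an initial state $\xi$, let $u^\F$ and $u^\G$ be the unique minimizers of $J^0(\xi;\cdot)$ over $\U_\F$ and $\U_\G$. We first show that they are the two scaling limits of Problem (P)$^0$.

\begin{proposition}\label{Plimits}
Let Assumptions \ref{A1} and \ref{A2} hold and $\gamma_\F>0$. Let $u_\lambda\in\U^0_{ad}(\lambda\xi)$ satisfy $J^0(\lambda\xi;u_\lambda)\le V^0(\lambda\xi)+o(\lambda^2)$ in the limit considered. Then, in $\R\times\U_\F$,
\[
\Big(\frac{V^0(\lambda\xi)}{\lambda^2},\frac{u_\lambda}{\lambda}\Big)\longrightarrow
\begin{cases}(V^0_\F(\xi),u^\F)&\text{as }\lambda\to\infty,\\ (V^0_\G(\xi),u^\G)&\text{as }\lambda\downarrow0.\end{cases}
\]
\end{proposition}
\begin{proof}
The first limit follows from Theorem \ref{T1}(ii) and (\ref{gap}).

Let $\lambda\downarrow0$ and $w_\lambda=u_\lambda/\lambda$. Since $\U_\G\subset\U^0_{ad}(\lambda\xi)$, we have $\limsup J^0(\xi;w_\lambda)\le V_\G^0(\xi)$. So $w_\lambda$ is bounded, and the state under $u_\lambda$ is $O(\lambda)$ in $L^2$. By Lemma \ref{Llaw}, the law $\mu_\lambda$ of $(y,W_0,W)$ tends to $\mu_0$ in total variation.

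Let $\zeta$ be a bounded function of $(W_0,W)$ with $\E[\zeta|W_0]=0$. Put $\zeta_\lambda=\E[\zeta|y,W_0]=h_\lambda(y,W_0)$, where $|h_\lambda|\le\sup|\zeta|$. Then $\int\zeta h_\lambda\,d\mu_0=0$, and so
\[
\E\zeta_\lambda^2=\int\zeta h_\lambda\,d\mu_\lambda\to0 .
\]
Since $w_\lambda$ is a function of $(y,W_0)$, for each bounded deterministic $\chi$ we get
\[
\E\int_0^T\chi\,\zeta\,w_\lambda\,dt=\E\int_0^T\chi\,\zeta_\lambda\,w_\lambda\,dt\to0 .
\]
Thus every weak limit point $w$ of $w_\lambda$ satisfies $\E[w(t)|W_0,W]=\bar w(t)$ for a.e. $t$. The control $w-\bar w$, and the state that it generates from zero, therefore have mean zero given $(W_0,W)$. By weak lower semicontinuity, along the corresponding subsequence,
\[
V^0_\G(\xi)\ge\liminf J^0(\xi;w_\lambda)\ge J^0(\xi;w)=J^0(\xi;\bar w)+J^0(0;w-\bar w)\ge V^0_\G(\xi)+\gamma_\F\|w-\bar w\|^2 .
\]
Hence $w=\bar w=u^\G$, and $J^0(\xi;w_\lambda)\to J^0(\xi;u^\G)$. As $J^0(0;\cdot)$ is the square of an equivalent Hilbert norm, the convergence $w_\lambda\to u^\G$ is strong.
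\end{proof}

A gain $\varTheta$ that works for every initial state has to match both limits. This gives the following converse of the separation principle.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $\gamma_\F>0$ and Problem (P)$^0$ is weak closed-loop solvable, then $\E[u^\F(t)|\mathcal G_t]=u^\G(t)$ a.e. for every initial state.

(ii) Suppose that $\gamma_\F>0$ and that $C_j+D_jK=0$, $j=1,\dots,d$, for some matrix $K$. Then the following statements are equivalent:
\begin{itemize}
\item[(a)] Problem (P)$^0$ is weak closed-loop solvable;
\item[(b)] Problem (P)$^0$ is closed-loop solvable;
\item[(c)] $V^0_\F=V^0_\G$.
\end{itemize}
In this case, the optimal control belongs to $\U_\G$ and makes no use of the sensor.

(iii) Suppose that $(A,B)$ is controllable. Then Problem (P)$^0$ is weak closed-loop solvable for all weights satisfying the standard conditions if and only if $C_j=0$ and $D_j=0$ for $j=1,\dots,d$.
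\end{theorem}
\begin{proof}
(i) For $x_0=0$, the only optimal control is $u=0$, and then $x=0$ and $y=\kappa N$. Hence $\varLambda(\cdot,\kappa N,W_0)=0$ a.e. By Lemma \ref{Llaw}, $\varLambda(\cdot,y,W_0)=0$ a.e. under every admissible control.

So there is an optimal control $u_\lambda=\varTheta\hat x_\lambda$ for the initial state $\lambda\xi$. Conditioning on $\mathcal G_t$ gives $\bar u_\lambda=\varTheta\bar x_\lambda$. With this feedback, (\ref{bar}) is a linear equation that has a unique solution on $[0,T)$. Hence $\bar u_\lambda/\lambda$ does not depend on $\lambda$. By Proposition \ref{Plimits}, it equals both $\E[u^\F(t)|\mathcal G_t]$ and $u^\G(t)$.

(ii) If (c) holds, then $u^\F=u^\G$ is admissible and optimal. Conditioning $u^\F=\varTheta^\F x$ on the observations gives $u^\F=\varTheta^\F\hat x$, and $\varTheta^\F$ is bounded. So (c) implies (b), which implies (a).

Assume (a). The feedback $u^0=Kx^0$ cancels the hidden noise, so the pair $(x^0,u^0)$ starting from $\xi$ is $\G$-adapted. Write
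\[
J^0(\xi;u^0+w)=J^0(\xi;u^0)+2\varphi(w)+J^0(0;w).
\]
The linear functional $\varphi$ pairs $w$, and the state that it generates from zero, with $\G$-adapted quantities. By (\ref{bar}), $\varphi(w)=\varphi(\bar w)$. At a minimizer $w$ over a linear space, we have $\varphi(w)+J^0(0;w)=0$. Therefore
\[
V_\F^0(\xi)=J^0(\xi;u^0)+\varphi(u^\F-u^0),\qquad V_\G^0(\xi)=J^0(\xi;u^0)+\varphi(u^\G-u^0).
\]
By (i), these two values are equal.

(iii) Without hidden multiplicative noise, $u^\F$ is $\G$-adapted, so sufficiency follows from (ii).

For necessity, consider the standard costs $J^0=\E\int_0^T\omega|u-\varPhi x|^2dt$, where $\varPhi$ and $\omega$ are bounded deterministic functions and $\inf\omega>0$. Here $u^\F=\varPhi x$. By (i), $u^\G$ is the control $u^\varPhi$ obtained by setting $\bar u=\varPhi\bar x$ in (\ref{bar}). For $v\in\U_\G$, put $\tilde x^v=x^v-\bar x^v$. Then
\[
J^0(\xi;v)=\E\int_0^T\omega|v-\varPhi\bar x^v|^2dt+\E\int_0^T\omega|\varPhi\tilde x^v|^2dt .
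\]
At $v=u^\varPhi$, the first term vanishes together with its derivative. Hence $u^\varPhi$ is a critical point, and so a minimizer, of the second term, which is convex.

Fix $t<T$ and constant matrices $K,M$. Let $\varPhi=K$ on $[0,t)$ and $\varPhi=M$ on $[t,T]$, and let $\omega=\epsilon+\mathbf 1_{[t,t+h]}$. Write $\bar x^K$ and $\tilde x^K$ for the processes under the control $u^K$. Letting $\epsilon\downarrow0$, dividing by $h$ and letting $h\downarrow0$, we obtain
\[
\E|M\tilde x^K(t)|^2\le\E|M\tilde x^v(t)|^2,\qquad v\in\U_\G .
\]
The set $\{M\tilde x^v(t):v\in\U_\G\}$ is affine, so it has at most one element of least norm. As $M$ is arbitrary, $\tilde x^K$ does not depend on $K$. The coefficient of $dW_j$, $j\ge1$, in $d\tilde x^K$ is $C_j\tilde x^K+(C_j+D_jK)\bar x^K$, so this coefficient does not depend on $K$ either. Taking expectations and varying $\xi$ gives
\[
(C_j+D_jK)\,e^{(A+BK)t}=C_je^{At}\qquad\text{for all }K\text{ and }t\in[0,T).
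\]
At $t=0$, this gives $D_j=0$. By analyticity, the identity holds for all $t\ge0$. Taking Laplace transforms and differentiating in $K$ at $K=0$, we find $C_j(sI-A)^{-1}BK(sI-A)^{-1}=0$ for all $K$ and all large $s$. Thus $C_j(sI-A)^{-1}B=0$, and controllability gives $C_j=0$.
\end{proof}

\section{Illustrative examples}\label{S5}
\subsection{Below, at and above the threshold}
Let $T=1$ and $\theta\in\R$. Consider the state $(X,Z)$, the control $(v,w)$ and
\begin{gather*}
dX=v\,dt,\qquad dZ=v\,dW_1,\qquad dy=Z\,dt+\kappa\,dN,\qquad X(0)=a,\\
J^0=\E\Big[\int_0^1\big(v^2+(w-Z)^2\big)dt-\theta X(1)^2\Big].
\end{gather*}
Assumption \ref{A2} holds by Lemma \ref{Lcases}(ii). By the Cauchy--Schwarz inequality and the control $(v,w)=(1,Z)$, the constant $\gamma_\F$ has the sign of $1-\theta$.

On $\U_\G$, the cost equals
\[
\E\Big[\int_0^1\big((2-t)v^2+(w-Z(0))^2\big)dt-\theta X(1)^2\Big].
\]
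It is uniformly convex exactly when $\theta<1/\ln2$. For $\theta<1$, direct minimization gives
\begin{equation}\label{values}
V_\F^0=-\frac{\theta a^2}{1-\theta},\qquad V_\G^0=-\frac{\theta a^2}{1-\theta\ln2}.
\end{equation}

Let $(v,w)$ be admissible. With $(y,W_0)$ frozen, the density (\ref{density}) is the exponential of a linear and a quadratic functional of $W_1$. So $Z$ is conditionally Gaussian, with the Kalman--Bucy variance for the realized path of $v$; compare \cite[Chapter 12]{LS}. This variance is $\kappa p(t)$, where
\[
\kappa\dot p=v^2-p^2,\qquad p(0)=0 .
\]
Hence $J^0=\E\,\Psi(v)+\|w-\hat Z\|^2$, where
\[
\Psi(v)\triangleq\int_0^1(v^2+\kappa p)\,dt-\theta\Big(a+\int_0^1v\,dt\Big)^2 .
\]
Deterministic $v$ together with $w=\hat Z$ is admissible, so $V^0=\inf_{v\in L^2(0,1)}\Psi(v)$.

\textbf{Case $\theta<1$, $\theta\ne0$: the problem is open-loop solvable at every initial state, but it is not weak closed-loop solvable.}
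The second claim follows from (\ref{values}) and Theorem \ref{T3}(ii). For the first, note that $\Psi-\kappa\int_0^1p\,dt$ is convex and coercive, and $p\ge0$. Since the Kalman--Bucy filter is the best linear estimator,
\[
\kappa p(t)=\min_{k\in L^2(0,t)}\int_0^t\Big[v(s)^2\Big(1-\int_s^tk\,d\tau\Big)^2+\kappa^2k(s)^2\Big]ds .
\]
If $v_i\to v$ weakly, the minimizers $k_i$ are bounded in $L^2$. Along a weakly convergent subsequence, their primitives converge uniformly. So $p(t)$ is weakly lower semicontinuous in $v$. By Fatou's lemma, so is $\Psi$, and it has a minimizer. For $\theta<0$, the weights even satisfy the standard conditions.

\textbf{Case $\theta=1$: the problem is finite if and only if $|a|\le\kappa/2$.}
Put $\nu=\int_0^1v\,dt$ and $h=v-\nu$, so that
\[
\Psi(v)=\|h\|^2-a^2-2a\nu+\kappa\int_0^1p\,dt .
\]
For constant $v$, we have $p\le|\nu|$. Hence $\Psi$ is unbounded below if $|a|>\kappa/2$. For general $v$, on the set $\{p<|\nu|\}$,
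\[
\kappa\frac{d}{dt}(|\nu|-p)=p^2-v^2\le-|\nu|(|\nu|-p)+2|\nu||h| .
\]
Integrating the resulting inequality for $(|\nu|-p)^+$ gives $\int_0^1(|\nu|-p)^+dt\le\kappa+2\|h\|$. Therefore
\[
\Psi(v)\ge(\kappa-2|a|)|\nu|-a^2-2\kappa^2,
\]
which proves the claim. Under a fixed filtration, the initial states with finite value always form an affine set. Here they form a slab whose width is the level of the sensor noise.

\textbf{Case $1<\theta<1/\ln2$: the value is $-\infty$ for every initial state and every $\kappa$.}
This follows from Theorem \ref{T1}(i). Without the sensor, the same problem is uniformly convex.

\subsection{Affine controllers can miss the threshold}
Add a state $Y$ with $dY=Z\,dW_1$ to the previous example, replace $(w-Z)^2$ by $(w-Y)^2$, and start from zero. For every $\theta>1$, Theorem \ref{T1} gives $V^0(0)=-\infty$. Call a control \emph{affine} if $w(t)$ lies in the closed linear span of $1$, $y(s)$ and $W_0(s)$, $s\le t$. We claim that, for some $\theta>1$, every affine admissible control has nonnegative cost.

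For such a control, $w(t)$ is a limit of sums of an integral $\int_0^tkv\,dW_1$, with $k$ deterministic, and an affine functional of $(N,W_0)$. The latter is orthogonal to all stochastic integrals with respect to $W_1$. Minimizing over $k$ in the It\^o isometry, with the convention $0/0=0$, gives
\begin{equation}\label{linear}
\E|w(t)-Y(t)|^2\ge\int_0^t\Big(\E Z(s)^2-\frac{(\E[v(s)Z(s)])^2}{\E v(s)^2}\Big)ds .
\end{equation}

Suppose that there are $\theta_i\downarrow1$ and affine controls $(v_i,w_i)$ with negative cost. With $\nu_i=\int_0^1v_i\,dt$, this means that
\[
\|v_i-\nu_i\|^2+\|w_i-Y_i\|^2<(\theta_i-1)\,\E\nu_i^2 .
\]
This inequality and (\ref{linear}) are homogeneous, so we may rescale to $\E\nu_i^2=1$. Then $\|w_i-Y_i\|\to0$ and $\E Z_i(s)^2\to s$. Along a subsequence, $v_i(s)-\nu_i\to0$ in $L^2(\Omega)$ for a.e. $s$, and so $\E v_i(s)^2\to1$. For two such times $\delta<s$, the martingale property of $Z_i$ gives
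\[
\big|\E[v_i(s)Z_i(s)]\big|=\big|\E[v_i(\delta)Z_i(\delta)]\big|+o(1)\le\sqrt\delta+o(1).
\]
Hence $\E[v_i(s)Z_i(s)]\to0$ for a.e. $s$. Now (\ref{linear}) and Fatou's lemma give $\liminf\|w_i-Y_i\|^2\ge1/6$, a contradiction. This proves the claim.

\section{Conclusions and future works}\label{S6}
For constant system coefficients satisfying Assumption \ref{A2}, a noisy sensor gives the same finiteness threshold as full information. For homogeneous uniformly convex problems, the full information problem and the problem without a sensor are the two scaling limits. Comparing them gives a converse of the separation principle, and the equivalence of open-loop and weak closed-loop solvabilities fails under partial observation.

Three questions remain open. Firstly, we have not proved that an optimal control exists whenever $\gamma_\F>0$; existence was shown only in Theorem \ref{T3} and in the first example. Secondly, when $\gamma_\F=0$, we do not have a general description of the initial states with finite value. Thirdly, for state-dependent hidden noise, we have shown only that Assumption \ref{A2} is sufficient.

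\end{document}
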